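\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\kap}{\varkappa}
\newcommand{\BR}{\mathbb{R}}
\newcommand{\BE}{\mathbb{E}}
\newcommand{\tN}{\widetilde{N}}

\begin{document}

\title[Fluctuations under periodic sampling and jump noise]{A short proof of the fluctuation theorem for periodically sampled Lipschitz systems with small jump noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider a nonlinear differential equation whose drift depends on the current state and on its latest sample. Samples are taken with period $\delta$, and the equation is perturbed by Brownian and compensated Poisson noise of size $\eps$. The coefficients are globally Lipschitz, the drift has a locally Lipschitz derivative, and the jump coefficient satisfies second and fourth moment conditions. We give a short proof of Dhama's central limit type theorem for this model on a bounded time interval, after correcting the sign of its effective drift. The proof inserts the first-order approximation into the sampled equation, computes the defect by one integration by parts, and applies Gronwall's inequality. The resulting expansion has a root-mean-square remainder of order $\eps^2+\delta^2$, whatever the ratio $\delta/\eps$. This order is optimal in general and improves the rate in the original theorem.
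\end{abstract}

\maketitle

\section{Introduction}\label{S:Intro}

A digital controller reads the state of a system at the times $0,\delta,2\delta,\dots$ and holds its input fixed between readings. If the system is also exposed to small noise with jumps, its state can be modelled by the stochastic differential equation ({\sc sde})
\begin{equation}\label{E:sde}
dY_t=c\big(Y_{t-},Y_{\delta\lfloor t/\delta\rfloor-}\big)\,dt+\eps\,\sigma(Y_{t-})\,dW_t+\eps\int_{0<|x|<1}F(Y_{t-},x)\,\tN(dt,dx),
\end{equation}
with $Y_{0-}=Y_0=y_0\in\BR^n$. Dhama \cite{D} showed that $Y$ approaches the solution of $\dot y=c(y,y)$ as $\eps,\delta\searrow0$. The principal result of that paper, \cite[Theorem 2.7]{D}, concerns the next term. It states that if $\delta/\eps\to\ell<\infty$, then $(Y-y)/\eps$ converges at an explicit mean-square rate to the solution of a linear {\sc sde}, in which sampling survives as an effective drift proportional to $\ell$.

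The goal of this paper is to give a short proof of that theorem under its original hypotheses, namely Lipschitz coefficients, smoothness of $c$, and moment bounds on $F$. The statement needs one correction. The effective drift is $-\frac{\ell}{2}D_2c\cdot c$, whereas \cite[Theorem 2.7]{D} has a plus sign, with which the assertion can fail for $\ell>0$ (Remark \ref{R:sign}). The minus sign agrees with \cite{DP2,DS}, and with the first version of \cite{D}, which treats linear drifts.

Small-noise expansions without sampling are classical \cite[Chapter 2]{FW}. With sampling and Brownian noise, the effective drift was found by Dhama and Pahlajani for linear systems \cite{DP1} and for systems affine in the control \cite{DP2}. Dhama and Spiliopoulos \cite{DS} obtained bounds uniform in time, and Iyer and Kumar \cite{IK} treated sampling at renewal times. The approach of \cite{D,DP2,DS,IK} is to prove a law of large numbers first, and then to analyse the equation for the rescaled \emph{true} solution. The hard part is an integral of the increments $Y_s-Y_{\delta\lfloor s/\delta\rfloor}$, which is split into pieces that are estimated separately. In \cite{D}, the whole argument takes six propositions and eleven lemmas.

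We work instead with the \emph{approximation} $X$, and ask how nearly it solves \eqref{E:sde}. This has two advantages. First, $X-y$ solves a linear equation with additive noise, so it is bounded path by path by a multiple of one random variable $\eta$ of size $\eps+\delta$. Every error in the drift is then $O(\eta^2)$, apart from one martingale with a small deterministic integrand. Second, the true solution enters only through the Lipschitz condition, in a single Gronwall estimate. Hence the proof needs no law of large numbers, no noiseless sampled system, no bounds on increments of $Y$, and no moments of $Y$ beyond the second. It also makes no distinction between the asymptotic regimes.

The ingredients come from numerical analysis. Inserting a corrected solution into a scheme and appealing to stability is a standard way to expand a global error; see Hairer and Lubich \cite{HL}. Mean-square error analysis for schemes with small noise was developed by Milstein and Tretyakov \cite{MT} and by Buckwar and Winkler \cite{BW}. Our integration by parts is the usual way to rewrite a time integral of noise increments \cite[Chapter 5]{KP}. What we add is the observation that these devices give the result of \cite{D} directly, and with the optimal order of remainder.

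The paper is arranged as follows. Section \ref{S:Results} contains the assumptions and statements. Section \ref{S:LLN} proves the law of large numbers, which is included for completeness and is not used afterwards. The entire proof of the fluctuation theorem is in Section \ref{S:CLT}, and Section \ref{S:Conclusion} concludes.

\subsection*{Notation and conventions}
We fix $T>0$, and all times lie in $[0,T]$. Throughout, $0<\eps\le1$ and $\delta>0$. We put $\pi(t)\triangleq\delta\lfloor t/\delta\rfloor$ and $E\triangleq\{x\in\BR^n:0<|x|<1\}$, where $|\cdot|$ is the one-norm or the matrix norm it induces. For a process $\xi$, let $\xi^*_t\triangleq\sup_{0\le s\le t}|\xi_s|$. The Jacobians of $c$ in its two arguments are $D_1c$ and $D_2c$. We write $a\lesssim b$ if $a\le Cb$ for a deterministic constant $C$ depending only on $T$, $n$, $y_0$, the coefficients and the L\'evy measure. The symbol $O(b)$ denotes a quantity whose norm is almost surely $\lesssim b$, uniformly in time.

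\subsection*{Preliminaries}
On a filtered probability space satisfying the usual conditions, $W$ is an $n$-dimensional Brownian motion and $N$ is an independent Poisson random measure with intensity $dt\,\nu(dx)$, where $\nu$ is a L\'evy measure. The compensated measure is $\tN$. We use one standard moment inequality. For $p\in\{2,4\}$ and predictable $g,f$ for which the right side is finite,
\begin{multline}\label{E:moment}
\BE\sup_{r\le t}\left|\int_0^r g_s\,dW_s+\int_0^r\!\!\int_E f_s(x)\,\tN(ds,dx)\right|^p\\
\lesssim\BE\int_0^t\left[|g_s|^p+\Big(\int_E|f_s|^2\,d\nu\Big)^{p/2}+\int_E|f_s|^p\,d\nu\right]ds.
\end{multline}
For $p=2$ this is Doob's inequality with the It\^o isometry. For $p=4$ it is Kunita's inequality; see \cite[Theorem 2.11]{K} or \cite[Section 4.4]{A}.

\section{Problem Statement and Main Results}\label{S:Results}

Let $c:\BR^n\times\BR^n\to\BR^n$, $\sigma:\BR^n\to\BR^{n\times n}$ and $F:\BR^n\times\BR^n\to\BR^n$ be measurable. We impose the following conditions, in which $K$ is a constant.

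\begin{assumption}[Lipschitz continuity]\label{A:Lip}
The map $c$ is globally Lipschitz, and for all $u,v\in\BR^n$,
\[
|\sigma(u)-\sigma(v)|^2+\int_E|F(u,x)-F(v,x)|^2\,\nu(dx)\le K|u-v|^2 .
\]
\end{assumption}

\begin{assumption}[Moments of the jumps]\label{A:Mom}
We have $\int_E|F(y_0,x)|^2\,\nu(dx)<\infty$, and $\int_E|F(u,x)|^4\,\nu(dx)\le K(1+|u|^4)$ for all $u\in\BR^n$.
\end{assumption}

\begin{assumption}[Smoothness of the drift]\label{A:Smooth}
The map $c$ is differentiable, and $Dc$ is locally Lipschitz.
\end{assumption}

\begin{remark}[Comparison of hypotheses]
These conditions hold in the setting of \cite{D}. The Lipschitz and fourth moment conditions are taken from Assumptions 2.1 and 2.2 there, and the bounds on second derivatives in Assumption 2.3 there imply our Assumption \ref{A:Smooth}. Square integrability of $F$ is implicit in \cite{D}: it is part of the definition of the Poisson integral, and it also follows from the condition $\nu(E)<\infty$ used in the proofs. We allow $\nu(E)=\infty$.
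\end{remark}

The first two assumptions give $|\sigma(u)|^2+\int_E|F(u,x)|^2\,\nu(dx)\lesssim1+|u|^2$. For an adapted c\`adl\`ag process $\xi$, set
\[
M^\xi_t\triangleq\int_0^t\sigma(\xi_{s-})\,dW_s+\int_0^t\!\!\int_EF(\xi_{s-},x)\,\tN(ds,dx).
\]
Almost surely, such an integral has at most countably many jumps, and none at a sampling time. Left limits can therefore be dropped in $ds$-integrals, and \eqref{E:sde} reads
\begin{equation}\label{E:Y}
Y_t=y_0+\int_0^tc(Y_s,Y_{\pi(s)})\,ds+\eps M^Y_t .
\end{equation}
On each interval $[k\delta,(k+1)\delta]$, the pair $(Y_t,Y_{k\delta})$ solves an {\sc sde} with Lipschitz coefficients and no sampling. The usual existence theorem \cite[Section 6.2]{A} thus gives a unique adapted c\`adl\`ag solution $Y=Y^{\eps,\delta}$, and $\BE[(Y^*_T)^2]<\infty$.

Let $y$ solve $\dot y_t=c(y_t,y_t)$ with initial value $y_0$, and put
\[
A_t\triangleq D_1c(y_t,y_t),\qquad B_t\triangleq D_2c(y_t,y_t),\qquad M\triangleq M^y .
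\]
The functions $y$, $\dot y$, $A$ and $B$ are bounded and Lipschitz on $[0,T]$.

\begin{theorem}[Law of Large Numbers Type Result]\label{T:LLN}
Under Assumptions \ref{A:Lip} and \ref{A:Mom}, for $p\in\{2,4\}$, $0<\eps\le1$ and $\delta>0$,
\[
\BE\sup_{0\le t\le T}|Y_t-y_t|^p\lesssim\eps^p+\delta^p .
\]
\end{theorem}

To describe the fluctuations, define $G$ and $V$ by the linear equations
\begin{equation}\label{E:GV}
G_t=\int_0^t(A_s+B_s)G_s\,ds+M_t,\qquad
V_t=\int_0^t(A_s+B_s)V_s\,ds-\frac12\int_0^tB_s\dot y_s\,ds .
\end{equation}
Neither depends on $\eps$ or $\delta$, and $V$ is deterministic. For $\ell\in[0,\infty)$, the process $Z\triangleq G+\ell V$ is the unique solution of
\begin{multline}\label{E:Z}
Z_t=\int_0^t\{D_1c(y_s,y_s)+D_2c(y_s,y_s)\}Z_s\,ds-\frac\ell2\int_0^tD_2c(y_s,y_s)\,c(y_s,y_s)\,ds\\
+\int_0^t\sigma(y_s)\,dW_s+\int_0^t\!\!\int_EF(y_s,x)\,\tN(ds,dx).
\end{multline}
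As in \cite{D}, Regimes 1, 2 and 3 are the cases in which $\delta/\eps$ tends to $\ell=0$, to $\ell\in(0,\infty)$ and to $\infty$. We can now state the main result.

\begin{theorem}[Central Limit Theorem Type Result]\label{T:CLT}
Under Assumptions \ref{A:Lip}--\ref{A:Smooth}, for all $0<\eps\le1$ and $\delta>0$,
\begin{equation}\label{E:main}
\BE\sup_{0\le t\le T}|Y_t-y_t-\eps G_t-\delta V_t|^2\lesssim\eps^4+\delta^4 .
\end{equation}
In particular, the following estimates hold.
\begin{enumerate}
\item[(i)] \emph{(Regimes 1 and 2.)} If $\ell\in[0,\infty)$ and $\kap\triangleq|\delta/\eps-\ell|\le1$, then
\[
\BE\sup_{0\le t\le T}\left|\frac{Y_t-y_t}{\eps}-Z_t\right|^2\lesssim\eps^2+(\ell+1)^2\delta^2+\kap^2 .
\]
\item[(ii)] \emph{(Regime 3.)} If $\eps\le\delta$, then
\[
\BE\sup_{0\le t\le T}\left|\frac{Y_t-y_t}{\delta}-V_t\right|^2\lesssim\delta^2+(\eps/\delta)^2 .
\]
\end{enumerate}
\end{theorem}

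\begin{remark}[Comparison of rates]
Theorem 2.7 of \cite{D} is stated for $\eps$ so small that $\kap<1$, and its bound is a constant times $(\ell+1)^2(\eps^2+\delta+\kap^2)$. Since $\delta\le1$ in that paper, part (i) gives this bound, with $\delta$ improved to $\delta^2$. Part (ii) improves in the same way the bound of \cite[Theorem 2.11]{D}, whose proof is omitted there. Both theorems are to be read with the sign correction below.
\end{remark}

\begin{remark}[The sign of the effective drift]\label{R:sign}
Take $n=1$, $c(u,v)=v$, $\sigma=F=0$, $y_0=1$, and let $1/\delta$ be an integer. Then $y_t=e^t$, $V_t=-te^t/2$, and
\begin{equation}\label{E:example}
Y_1=(1+\delta)^{1/\delta}=e-\frac e2\,\delta+\frac{11e}{24}\,\delta^2+O(\delta^3).
\end{equation}
If $\delta=\ell\eps$ with $\ell>0$, then $(Y_1-y_1)/\eps\to-\ell e/2$. A plus sign in \eqref{E:Z}, as printed in \cite[Theorem 2.7]{D}, would give $Z_1=+\ell e/2$. The same example applies to \cite[Theorem 2.11]{D}. The discrepancy arises because the linearized equation in \cite{D} contains $Y_{\pi(s)}-Y_s$, while Proposition 4.1 there computes the limit for $Y_s-Y_{\pi(s)}$.
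\end{remark}

\begin{remark}[Optimality]
By \eqref{E:example}, the power of $\delta$ in \eqref{E:main} cannot be raised. For the power of $\eps$, take $n=1$, $c=F=0$, $\sigma(u)=u$ and $y_0=1$. Then $Y_1=e^{\eps W_1-\eps^2/2}$, $G=W$ and $V=0$, so $\BE|Y_1-1-\eps G_1|^2=e^{\eps^2}-1-\eps^2\ge\eps^4/2$.
\end{remark}

\section{Limiting mean behavior}\label{S:LLN}

The argument here is the usual Gronwall estimate, as in \cite[Section 3]{D}. Section \ref{S:CLT} does not depend on it.

\begin{proof}[Proof of Theorem \ref{T:LLN}]
Let $\xi\triangleq Y-y$. Since $c$ and $y$ are Lipschitz, \eqref{E:Y} gives
\[
\xi^*_t\lesssim\delta+\int_0^t\xi^*_s\,ds+\eps\,(M^Y)^*_t .
\]
Stop at $\tau\triangleq\inf\{t:|\xi_t|>k\}$, and apply \eqref{E:moment} with $p=4$ and the growth bounds on $\sigma$ and $F$. Uniformly in $k$,
\[
\psi(t)\triangleq\BE\big[(\xi^*_{t\wedge\tau})^4\big]\lesssim\delta^4+\eps^4+\int_0^t\BE\big[\mathbf 1_{\{s<\tau\}}(\xi^*_s)^4\big]\,ds .
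\]
The last integrand is at most $\min\{k^4,\psi(s)\}$. So $\psi$ is bounded, and Gronwall's inequality gives $\psi(T)\lesssim\eps^4+\delta^4$. Letting $k\to\infty$ proves the case $p=4$, and Jensen's inequality gives $p=2$.
\end{proof}

\section{Analysis of fluctuations: all regimes}\label{S:CLT}

We first deduce Theorem \ref{T:CLT} from a bound on the defect of the approximation (Proposition \ref{P:defect}), and then prove that bound.

\subsection{Proof of Theorem \ref{T:CLT}}
Put $U\triangleq\eps G+\delta V$ and $X\triangleq y+U$. By \eqref{E:GV}, $X_0=y_0$ and
\begin{equation}\label{E:X}
dX_s=(\dot y_s+b_s)\,ds+\eps\,dM_s,\qquad\text{where}\quad b_s\triangleq(A_s+B_s)U_s-\frac\delta2B_s\dot y_s .
\end{equation}
The function $V$ is bounded, and Gronwall's inequality applied to each path in \eqref{E:GV} gives $G^*_T\lesssim M^*_T$. Since $y$ is bounded, \eqref{E:moment} gives $\BE[(M^*_T)^4]\lesssim1$. Hence the random variable $\eta\triangleq\delta+\eps M^*_T$ satisfies
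\begin{equation}\label{E:eta}
|U_s|+|b_s|+|X_s-X_{\pi(s)}|\lesssim\eta,\qquad \delta\le\eta,\qquad\BE[\eta^4]\lesssim\eps^4+\delta^4 .
\end{equation}
For the increment of $X$, we used only $|X_s-X_{\pi(s)}|\le|y_s-y_{\pi(s)}|+2U_T^*$.

\begin{proposition}\label{P:defect}
Under Assumptions \ref{A:Lip}--\ref{A:Smooth}, the defect
\[
R_t\triangleq\int_0^t\big[c(X_s,X_{\pi(s)})-\dot y_s-b_s\big]\,ds
\]
satisfies $\BE[(R^*_T)^2]\lesssim\eps^4+\delta^4$.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{T:CLT}]
Let $H\triangleq Y-X$ and $\varphi(t)\triangleq\BE[(H^*_t)^2]$, which is finite. Subtracting \eqref{E:X} from \eqref{E:Y}, we get
\[
H_t=\int_0^t\big[c(Y_s,Y_{\pi(s)})-c(X_s,X_{\pi(s)})\big]\,ds+\eps\,(M^Y_t-M_t)+R_t .
\]
The integrand is $O(H^*_s)$, because $c$ is Lipschitz. By \eqref{E:moment} with $p=2$, Assumption \ref{A:Lip} and the identity $Y-y=H+U$,
\[
\BE\sup_{r\le t}|M^Y_r-M_r|^2\lesssim\int_0^t\BE|Y_s-y_s|^2\,ds\lesssim\int_0^t\varphi(s)\,ds+\BE[\eta^2].
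\]
Using $\eps\le1$, \eqref{E:eta} and Proposition \ref{P:defect}, we obtain
\[
\varphi(t)\lesssim\int_0^t\varphi(s)\,ds+\eps^2\,\BE[\eta^2]+\BE[(R^*_T)^2]\lesssim\int_0^t\varphi(s)\,ds+\eps^4+\delta^4 .
\]
Gronwall's inequality now gives \eqref{E:main}. Parts (i) and (ii) follow from the identities
\[
\frac{Y-y}{\eps}-Z=\frac H\eps+\Big(\frac\delta\eps-\ell\Big)V,\qquad
\frac{Y-y}{\delta}-V=\frac H\delta+\frac\eps\delta\,G,
\]
since $\delta^4/\eps^2\le(\ell+1)^2\delta^2$ in case (i), and $\eps^4/\delta^2\le\delta^2$ in case (ii).
\end{proof}

\subsection{Proof of Proposition \ref{P:defect}}
We linearize $c$ and then integrate by parts on each sampling interval.

\begin{proof}
For $z=(y_s,y_s)$ and every $v\in\BR^{2n}$,
\begin{equation}\label{E:Taylor}
|c(z+v)-c(z)-Dc(z)v|\lesssim|v|^2 .
\end{equation}
For $|v|\le1$, this holds because $Dc$ is Lipschitz on bounded sets. For $|v|>1$, the left side is $\lesssim|v|\le|v|^2$ because $c$ is Lipschitz.

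Take $v=\big(U_s,\;U_s-(X_s-X_{\pi(s)})\big)$. Then $z+v=(X_s,X_{\pi(s)})$, and $|v|\lesssim\eta$ by \eqref{E:eta}. From \eqref{E:Taylor} and the definition of $b$,
\begin{equation}\label{E:linearized}
\begin{aligned}
c(X_s,X_{\pi(s)})-\dot y_s-b_s
&=-B_s\Big(X_s-X_{\pi(s)}-\frac\delta2\,\dot y_s\Big)+O(\eta^2)\\
&=-B_{\pi(s)}\Big(X_s-X_{\pi(s)}-\frac\delta2\,\dot y_{\pi(s)}\Big)+O(\eta^2).
\end{aligned}
\end{equation}
In the second line, freezing the Lipschitz functions $B$ and $\dot y$ costs $O(\delta\eta)$, since the expressions in parentheses are $O(\eta)$.

Let $w_s\triangleq\pi(s)+\delta-s\in(0,\delta]$ be the time left until the next sample. Consider a sampling interval $[a,a+\delta]\subset[0,T]$. The product $(a+\delta-s)(X_s-X_a)$ vanishes at both endpoints, and $X$ almost surely does not jump at either of them. Integration by parts therefore gives
\[
\int_a^{a+\delta}(X_s-X_a)\,ds=\int_a^{a+\delta}w_s\,dX_s .
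\]
Since $\int_a^{a+\delta}w_s\,ds=\delta^2/2$, it follows from \eqref{E:X} that
\begin{equation}\label{E:parts}
\int_a^{a+\delta}\Big(X_s-X_a-\frac\delta2\,\dot y_a\Big)ds
=\eps\int_a^{a+\delta}w_s\,dM_s+\int_a^{a+\delta}w_s\,(\dot y_s-\dot y_a+b_s)\,ds .
\end{equation}
By \eqref{E:eta}, the last integral is $O(\delta^2\eta)$.

Now integrate \eqref{E:linearized} over $[0,t]$. There are at most $T/\delta$ complete sampling intervals, and on each we use \eqref{E:parts}. On the remaining interval $[\pi(t),t]$, the leading term of \eqref{E:linearized} contributes $O(\delta\eta)$. As $\delta\le\eta$, we arrive at
\[
R_t=-\eps\int_0^{\pi(t)}w_sB_{\pi(s)}\,dM_s+O(\eta^2).
\]
The integrand $w_sB_{\pi(s)}$ is deterministic and $O(\delta)$. Thus \eqref{E:moment} with $p=2$ and \eqref{E:eta} give
\[
\BE[(R^*_T)^2]\lesssim\eps^2\delta^2+\BE[\eta^4]\lesssim\eps^4+\delta^4 .\qedhere
\]
\end{proof}

\begin{remark}[Linear drift]
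If $c$ is linear, the left side of \eqref{E:Taylor} vanishes, and each $O(\eta^2)$ above becomes $O(\delta\eta)$. Only $\BE[\eta^2]\lesssim\eps^2+\delta^2$ is then needed, so Theorem \ref{T:CLT} holds without the fourth moment condition. This covers the fluctuation theorem in the first version of \cite{D}.
\end{remark}

\section{Conclusions and future research directions}\label{S:Conclusion}

Under Assumptions \ref{A:Lip}--\ref{A:Smooth}, the three regimes on a bounded time interval are consequences of the single approximation $Y\approx y+\eps G+\delta V$. The effective drift has a simple source in \eqref{E:parts}: the time $w_s$ until the next sample has average $\delta/2$.

We have not treated the infinite horizon of \cite{DS} or the random sampling of \cite{IK}. For the former, the Gronwall step would have to be replaced by a dissipativity estimate. For the latter, the cancellation in \eqref{E:parts} would hold only on average over many intervals. It would be interesting to know whether estimating the defect also shortens the proofs in those settings.

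\begin{thebibliography}{KP92}

\bibitem[App09]{A}
D.~Applebaum, \emph{L\'evy Processes and Stochastic Calculus}, 2nd ed., Cambridge University Press, 2009.

\bibitem[BW06]{BW}
E.~Buckwar and R.~Winkler, \emph{Multistep methods for SDEs and their application to problems with small noise}, SIAM J. Numer. Anal. \textbf{44} (2006), 779--803.

\bibitem[Dha22]{D}
S.~S. Dhama, \emph{Asymptotic analysis of dynamical systems driven by Poisson random measures with periodic sampling}, arXiv:2207.08388. Statement numbers refer to the revised version, with nonlinear drift $c$.

\bibitem[DP20]{DP1}
S.~Dhama and C.~D. Pahlajani, \emph{Approximation of linear controlled dynamical systems with small random noise and fast periodic sampling}, arXiv:2001.07057.

\bibitem[DP22]{DP2}
S.~Dhama and C.~D. Pahlajani, \emph{Fluctuation analysis for a class of nonlinear systems with fast periodic sampling and small state-dependent white noise}, arXiv:2205.09395.

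\bibitem[DS24]{DS}
S.~S. Dhama and K.~Spiliopoulos, \emph{Uniform-in-time bounds for a stochastic hybrid system with fast periodic sampling and small white-noise}, arXiv:2404.18242.

\bibitem[FW12]{FW}
M.~I. Freidlin and A.~D. Wentzell, \emph{Random Perturbations of Dynamical Systems}, 3rd ed., Springer, 2012.

\bibitem[HL84]{HL}
E.~Hairer and C.~Lubich, \emph{Asymptotic expansions of the global error of fixed-stepsize methods}, Numer. Math. \textbf{45} (1984), 345--360.

\bibitem[IK26]{IK}
S.~R. Iyer and V.~Kumar, \emph{Fast random sampling and small noise analysis for stochastic control models}, arXiv:2603.16399.

\bibitem[KP92]{KP}
P.~E. Kloeden and E.~Platen, \emph{Numerical Solution of Stochastic Differential Equations}, Springer, 1992.

\bibitem[Kun04]{K}
H.~Kunita, \emph{Stochastic differential equations based on L\'evy processes and stochastic flows of diffeomorphisms}, in Real and Stochastic Analysis, Birkh\"auser, 2004, 305--373.

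\bibitem[MT97]{MT}
G.~N. Milstein and M.~V. Tretyakov, \emph{Mean-square numerical methods for stochastic differential equations with small noises}, SIAM J. Sci. Comput. \textbf{18} (1997), 1067--1087.

\end{thebibliography}

\end{document}
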